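# Masked Self-Supervised Regression Recovers Sparse Spikes Below the BBP Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked self-supervised ridge regression (SSR) predicts each coordinate of a sequence from the others and collects the predictors in a $d\times d$ matrix. With $n<d$ samples from a spiked or autoregressive model, $d-n$ eigenvalues of this matrix collapse to an atom of the limiting spectrum. We ask what this atom contains. For Gaussian data with $n/d\to\alpha\in(0,1)$, we find its law at scale $d^{-1/2}$ and show that it carries signal which PCA misses. A spike of strength $\theta$, spread evenly over $s$ coordinates, pushes eigenvalues out of the atom at a sharp threshold of order $s\sqrt{\log d/d}$. This can be polynomially smaller than the Baik–Ben Arous–Péché (BBP) threshold. When $s\to\infty$ and $\theta^2$ exceeds a multiple of the same quantity, the $s$-th smallest eigenvalue is isolated, and its eigenvector has squared overlap $(1-\alpha)/(1+\alpha\theta)$ with the spike. The estimator uses no sparsity penalty and no thresholding. For autoregressive data, we show that the two ends of the sequence produce a geometric sequence of outliers.

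## 1 Introduction

Masked modeling trains a predictor to fill in hidden parts of its input, and it underlies the pretraining of many language and vision models (Devlin et al., 2019). In its linear version, every coordinate is regressed on all the others. The resulting matrix can be read as a simplified attention map (Rende et al., 2024), and it is also the EASE recommender of Steck (2019).

Wortsman et al. (2026) computed the limiting spectrum of this *SSR matrix*. For a spiked covariance $I_d+\theta vv^\top$ with $\|v\|_\infty\to0$ and $n>d$, they found an outlier exactly when $\theta>\sqrt{d/n}$, which is also the threshold of PCA. For $n<d$ and isotropic data, their limiting spectrum has an atom. Their Figure 3 shows fluctuations around it, which they note shrink with $d$.

The sample covariance also has an atom when $n<d$, but it consists of exact zeros. Masking lifts this degeneracy, which raises two questions. *How are the eigenvalues inside the atom distributed? Do they, or their eigenvectors, reveal anything that PCA does not?*

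We answer both for Gaussian data. **Our main contributions** are:

- **The law of the atom:** We reduce the atom to the compression of a random diagonal matrix to the kernel of the data, and derive its rescaled law for correlated coordinates. For isotropic data it is a free compression of the Gaussian law.
- **A second phase transition:** For every spike direction $v$, eigenvalues leave the atom when $\theta\|v\|_\infty^2$ reaches order $\sqrt{\log d/d}$. We find the sharp constant for sparse spikes with entries of equal magnitude. The transition can occur with $\theta\to0$, where no test based on the sample covariance eigenvalues has power.
- **Recovery below the BBP threshold:** The outlying eigenvectors together capture the entries of $v$ above an explicit level. At larger strengths, which may still tend to zero, a single eigenvector has a non-vanishing overlap with $v$.
- **Boundary outliers for AR(1):** Order $\log d$ eigenvalues leave the atom, at geometrically decreasing distances.

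**Further Related Works:** Medina Moreira et al. (2026) prove that a linear masked autoencoder can recover a dense spike that PCA misses when the noise is heterogeneous. For homogeneous noise, their replica calculation returns the PCA threshold. Our separation holds with homogeneous noise and comes from sparsity.

The mechanism is related to diagonal thresholding, which works at the same order of signal strength (Johnstone and Lu, 2009; Amini and Wainwright, 2009). Covariance thresholding does better (Deshpande and Montanari, 2016; Feldman et al., 2024). We do not improve on these dedicated algorithms. Our finding is that a ridge-penalized masked objective adapts to sparsity on its own.

Gaussian fluctuations of resolvent entries go back to Bai et al. (2007), and our Lemma A.1 is an elementary relative of the laws of Knowles and Yin (2017). Random diagonals also shape the spectra of Laplacian and deformed Wigner matrices (Bryc et al., 2006; Lee and Schnelli, 2016; Campbell et al., 2022). Here the diagonal and the subspace it is compressed to are functions of the same data. We separate them by concentration and a net, as in the uniform freeness argument of Jekel and Kunnawalkam Elayavalli (2024). Our Gaussian comparison follows the interpolation method of Nourdin et al. (2014).

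**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm{eig}_j$ for the $j$-th largest eigenvalue. For $S\subset[d]$, $x_S$ and $M_{SS}$ are restrictions to $S$. Constants $c,C>0$ do not depend on $d$, and "w.h.p." means with probability tending to one. We set $\ell=\sqrt{2\log d}$, and $\zeta$ is a standard Gaussian vector in $\mathbb R^d$.

## 2 Setting

Let $X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,\Sigma)$ rows, with $cI\preceq\Sigma\preceq CI$. The ratio $\alpha=n/d$ converges to a limit in $(0,1)$, also written $\alpha$. Put $N=d-n$ and $p=1-\alpha$. The SSR matrix $\hat A$ has columns
$$\hat a_k=\operatorname*{arg\,min}_{a\in\mathbb R^d,\ a_k=0}\ \tfrac1n\|Xe_k-Xa\|^2+\lambda\|a\|^2 .$$
With $\hat\Sigma=X^\top X/n$ and $R=\lambda(\hat\Sigma+\lambda I)^{-1}$, it has the closed form (Steck, 2019; Wortsman et al., 2026, Lemma 1)
$$\hat A=I-RD^{-1},\qquad D=\operatorname{diag}(R).$$
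We can also write
$$R=I-X^\top GX,\qquad G=(XX^\top+n\lambda I)^{-1}.$$
This covers the ridgeless limit, in which $R$ is the orthogonal projection $P$ onto $\ker X$. Throughout, $\lambda\ge0$ is fixed.

Let $\kappa$ be the positive solution of $\kappa=\lambda+\frac\kappa n\operatorname{Tr}\Sigma(\Sigma+\kappa I)^{-1}$, and let $\mathrm{df}_2=\operatorname{Tr}\Sigma^2(\Sigma+\kappa I)^{-2}$. Define
$$\bar R=\kappa(\Sigma+\kappa I)^{-1},\quad B=\bar R(I-\bar R),\quad m=\frac{\operatorname{Tr}\bar R}{d},\quad \sigma=\frac{\operatorname{Tr}B}{d}\sqrt{\frac2{n-\mathrm{df}_2}} .$$
Then $m\asymp1$ and $\sigma\asymp d^{-1/2}$. We write $\bar P$ for $\bar R$ at $\lambda=0$.

The eigenvalues $\mu_1\le\dots\le\mu_d$ of $\hat A$ are real, and $u_j$ denotes a corresponding unit right eigenvector. The atom is located at $\mu_\star=1-1/m$, and we magnify it by writing
$$\mu_j=\mu_\star-\frac{\sigma}{m^2}\,\xi_j,\qquad 1\le j\le N. \tag{2.1}$$
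Thus $\xi_1\ge\dots\ge\xi_N$, and a large $\xi_j$ is an outlier to the left of the atom.

## 3 Main Results

The number $1-R_{kk}$ is the ridge leverage score of coordinate $k$. We split its standardized value into a deterministic profile and a fluctuation:
$$V_k=\frac{m-R_{kk}}\sigma=h_k+Y_k,\qquad h_k=\frac{m-\bar R_{kk}}\sigma,\qquad Y_k=\frac{\bar R_{kk}-R_{kk}}\sigma .$$
Let $V=\operatorname{diag}(V_k)$ and $H=PVP$. By the eigenvalues of $H$ we always mean the $N$ eigenvalues of its restriction to $\ker X$. Our starting point is that they describe the atom.

**Lemma 1.** Almost surely, $\xi_j\ge\mathrm{eig}_j(H)$ for all $j\le N$. If $\sigma\|V\|\to0$ in probability, then w.h.p.
$$\max_{j\le N}|\xi_j-\mathrm{eig}_j(H)|\le C\sigma\|V\|^2,$$
and $U=[u_1,\dots,u_N]$ can be chosen so that
$$\|UU^\top-P\|+\|U-PU\|\le C\sigma\|V\|,\qquad \|HU-U\operatorname{diag}(\xi)\|\le C\sigma\|V\|^2 .$$

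The proof is in Appendix A.

### 3.1 The spectrum inside the atom

Let $g$ be a centered Gaussian vector with covariance
$$\mathcal C_{kl}=B_{kl}^2\big/\big(\tfrac1d\operatorname{Tr}B\big)^2 .$$
Although $Y$ and $P$ come from the same data, $Y$ can be replaced by an independent copy of $g$. This leads to the following law.

**Theorem 1 (Law of the atom).** Assume $\frac1d\sum_k\min(|h_k|,1)\to0$, and fix $z\in\mathbb C^+$. For large $d$, the equation
$$\chi=\frac1n\,\mathbb E\operatorname{Tr}\Big[\Sigma\big(\operatorname{diag}(g)-zI+\Sigma/\chi\big)^{-1}\Big] \tag{3.1}$$
has a unique solution $\chi\in\mathbb C^+$, and in probability
$$\frac1N\sum_{j\le N}\frac1{\xi_j-z}-\frac1N\,\mathbb E\operatorname{Tr}\big(\operatorname{diag}(g)-zI+\Sigma/\chi\big)^{-1}\to0 .$$

The assumption says that almost all coordinates have the same expected leverage. It holds in both case studies below.

**Corollary 1.** Let $\Sigma=I+\theta vv^\top$ with $\|v\|=1$ and $0\le\theta\le C$. The empirical law of $\xi_1,\dots,\xi_N$ converges weakly in probability to the law with Stieltjes transform $\mathfrak m(\omega)/p$, where $\omega\in\mathbb C^+$ solves
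$$\omega=z-\frac{\alpha}{\mathfrak m(\omega)},\qquad \mathfrak m(\omega)=\mathbb E\frac1{\zeta_1-\omega}.$$
This law is the free convolution power $\mathcal N(0,1)^{\boxplus1/p}$ dilated by $p$.

**Remark 1.** This is the free compression of a Gaussian by a projection of trace $p$ (Nica and Speicher, 1996). The ridge parameter changes the location and width of the atom, but not its shape.

### 3.2 Outliers

Theorem 1 is insensitive to a small set of atypical coordinates. Such coordinates create outliers, for any covariance. Let $h^+_{(1)}\ge h^+_{(2)}\ge\cdots$ be the ordered values of $\max(h_k,0)$.

**Proposition 1.** Assume $\min_kh_k\ge-C\ell$. Then w.h.p., for all $j\le cd$,
$$c\,h^+_{(j)}-C\ell\ \le\ \xi_j\ \le\ C\big(h^+_{(j)}+\ell\big).$$

Theorem 1, Corollary 1 and Proposition 1 are proved in Appendix B.

## 4 Case Studies

### 4.1 Spiked Covariance

Let $\Sigma=I+\theta vv^\top$, where the unit vector $v$ and the strength $\theta\in[0,C]$ may depend on $d$. Inverting $\Sigma+\kappa I$ gives
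$$h_k=\big(1+O(d^{-1})\big)\,\frac{\theta(1+\kappa)}{1+\kappa+\theta}\sqrt{\frac{n-\mathrm{df}_2}2}\,\Big(v_k^2-\frac1d\Big). \tag{4.1}$$
The relevant signal-to-noise ratio is
$$\eta=\max_kh_k/\ell .$$
We call $v$ *flat with exponent* $\beta\in[0,\frac12]$ if its support $S$ has size $s=d^{\beta+o(1)}$ and $|v_k|=s^{-1/2}$ on $S$.

For fixed $\theta<\alpha^{-1/2}$, the sample covariance has no outlier and its top eigenvector is asymptotically orthogonal to $v$ (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). The SSR matrix can respond much earlier.

**Theorem 2 (Detection).** If $\eta\to\infty$, then $\xi_1/\ell\to\infty$ in probability. If $\eta=O(1)$, then
$$\xi_1=p\,\mathbb E\max_k(h_k+\zeta_k)+o_{\mathbb P}(\ell).$$
In particular, $\xi_1/(p\ell)\to1$ when $\eta\to0$. If $v$ is flat with exponent $\beta$ and $\eta\to\eta_0<\infty$, then in probability
$$\frac{\xi_1}{p\ell}\to\max\big(1,\ \eta_0+\sqrt\beta\big),\qquad \|(u_1)_S\|^2\to\begin{cases}0&\text{if }\eta_0<1-\sqrt\beta,\\ 1-\alpha&\text{if }\eta_0>1-\sqrt\beta.\end{cases}$$

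The constant $1-\sqrt\beta$ is that of the maximum test for sparse normal means (Donoho and Jin, 2004).

**Remark 2.** When $\theta\to0$, no function of the eigenvalues of $\hat\Sigma$ detects the spike (compare Onatski et al., 2013). Their law does not depend on $v$, so we may draw $v$ uniformly from the sphere. With $v'$ an independent copy, the $\chi^2$-divergence of the data from the null is then
$$\mathbb E\big(1-\theta^2\langle v,v'\rangle^2\big)^{-n/2}-1\le(1-2\alpha\theta^2)^{-1/2}-1\to0 .$$

We next ask how much of the spike the outlying eigenvectors capture. The answer holds for arbitrary $v$.

**Theorem 3 (Subspace recovery).** Assume $\theta\to0$ and $\theta\eta\to0$. For fixed $x>1$ and $\delta>0$,
$$p\sum_{k:\,h_k>(x+\delta)\ell}v_k^2-o_{\mathbb P}(1)\ \le\sum_{j:\,\xi_j>xp\ell}\langle u_j,v\rangle^2\ \le\ p\sum_{k:\,h_k>(x-\delta)\ell}v_k^2+o_{\mathbb P}(1).$$
W.h.p. the middle sum has at most $C\theta\sqrt{d/\log d}$ terms.

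By (4.1), $h_k$ increases with $v_k^2$. The outlying eigenvectors therefore act as a hard threshold on the signal: they retain a fraction $1-\alpha$ of the mass of its large entries and none of the rest.

For a stronger flat spike, this overlap concentrates on one eigenvector.

**Theorem 4 (Recovery by one eigenvector).** Let $v$ be flat with exponent $\beta$, and let $s\to\infty$. Assume
$$\liminf\frac{\eta}{1+\alpha\theta}>1,\qquad \liminf\frac{\alpha\theta\,\eta}{1+\alpha\theta}>\sqrt\beta . \tag{4.2}$$
Then w.h.p. $\xi_s$ is at distance at least $c\,\theta\eta\ell$ from every other $\xi_j$, and
$$\xi_s=\frac{p\,\eta\ell}{1+\alpha\theta}+o_{\mathbb P}(\theta\eta\ell),\qquad \langle u_s,v\rangle^2=\frac{1-\alpha}{1+\alpha\theta}+o_{\mathbb P}(1).$$

Condition (4.2) holds whenever $\theta^2\ge Cs\sqrt{\log d/d}$ with $C$ large enough. It therefore covers every fixed $\theta>0$, provided $s\le c\,\theta^2\sqrt{d/\log d}$.

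**Remark 3.** The informative eigenvector is the $s$-th because two effects combine. The spike raises the leverage of its $s$ coordinates, which creates $s$ outliers. It also tilts $\ker X$ away from $v$, so the outlier associated with $v$ moves less than the other $s-1$.

To summarize, take $\lambda=0$, a flat spike with $0<\beta<\frac12$, and
$$\theta_0=2s\sqrt{\frac{\log d}{n(1-\alpha)}}\to0 .$$
Then $\eta\sim\theta/\theta_0$ when $\theta\to0$, and the thresholds are as follows.

| Strength $\theta$ | Event | Status |
|---|---|---|
| $(1-\sqrt\beta)\,\theta_0$ | Eigenvalues leave the atom | Sharp (Theorem 2) |
| $\theta_0$ | Their eigenvectors capture a fraction $1-\alpha$ of $v$ | Sharp (Theorem 3) |
| $(\sqrt\beta\,\theta_0/\alpha)^{1/2}$ | One eigenvector captures this fraction | Sufficient (Theorem 4) |
| $\alpha^{-1/2}$ | PCA finds the spike | BBP transition |

The outliers in Theorem 4 lie within $O(\theta/s)$ of $\mu_\star$, so they cannot be seen at the scale of the limiting spectrum. The proofs are in Appendix C.

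### 4.2 Auto-Regressive Model of Order 1

Let $\Sigma_{kl}=\rho^{|k-l|}$ with $\rho\in(0,1)$ fixed. A coordinate near either end of the sequence has less context than one in the middle, and its leverage is higher. Let $r\in(0,\rho)$ solve
$$r+\frac1r=\rho+\frac1\rho+\frac{1-\rho^2}{\kappa\rho}.$$

**Proposition 2.** Theorem 1 applies to this model. Moreover, for every $\varepsilon>0$, w.h.p.
$$c\,r^j\le\mu_\star-\mu_j\le C\,r^j\qquad\text{for all } j\le(1-\varepsilon)\frac{\log d}{2\log(1/r)} .$$

In particular, for every fixed $j$, the eigenvalue $\mu_j$ stays a positive distance from the atom. The proof is in Appendix D.

## 5 Conclusion

With fewer samples than coordinates, the atom of the SSR spectrum records the leverage scores of the data. It thereby detects and recovers sparse spikes far below the BBP threshold, and it registers the ends of an autoregressive sequence. Our proofs use Gaussian data, and we do not claim that (4.2) is necessary for recovery by one eigenvector.

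## A Preliminaries

Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. For deterministic $a>0$, the notation $F\prec a$, or $F=O_\prec(a)$, means that $\|F\|_{L^q}\le d^\varepsilon a$ for all fixed $q,\varepsilon$ and large $d$. Matrices are measured in operator norm. By Hölder's inequality and a union bound, this relation is stable under products and under maxima of polynomially many terms.

We use three standard facts.

- **(F1)** For $t\ge1$, $\mathbb P\big(\|Z^+\|\ge e\sqrt d\,t/(N+1)\big)\le t^{-(N+1)}$ (Halko et al., 2011, Proposition 10.4). Hence $\|G\|\le\|(XX^\top)^{-1}\|\le C/d$, both w.h.p. and in $L^q$ for $q\le N/4$.
- **(F2)** For $q\ge2$, $\|F(Z)-\mathbb EF(Z)\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F\|_{\rm F}\big\|_{L^q}$ (Pisier, 1986).
- **(F3)** If $F$ is $L$-Lipschitz on $SO(d)$ for the Frobenius norm, then $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-cdt^2/L^2}$ under Haar measure (Meckes, 2019, Chapter 5).

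The functions of $X$ below are continuously differentiable off the rank-deficient matrices, a set of codimension $N+1$. Their derivatives are integrable by (F1). Thus (F2) and Gaussian integration by parts also apply at $\lambda=0$.

The equation for $\kappa$ gives $\operatorname{Tr}\Sigma(\Sigma+\kappa I)^{-1}\le n$ and $\kappa\le\lambda+\operatorname{Tr}\Sigma/n$. It follows that $\kappa\asymp1$ and $\mathrm{df}_2\le(1-c)n$. By Schur's product theorem, $0\preceq\mathcal C\preceq CI$.

### A.1 Resolvent estimates

Put $J=X^\top G^2X$, so that $\|J\|=\|GX\|^2\le\|G\|$.

**Lemma A.1.** Uniformly over deterministic unit vectors $a,w$, bounded $\lambda\ge0$ and $2\le q\le\log d$,
$$\operatorname{Tr}G-\frac1\kappa\prec\frac1d,\qquad \|\mathbb ER-\bar R\|\prec\frac1d,\qquad a^\top Jw-\frac{a^\top Bw}{\kappa(n-\mathrm{df}_2)}\prec d^{-5/4},$$
$$\|a^\top(R-\bar R)w\|_{L^q}\le C\sqrt{q/d}. \tag{A.1}$$
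In particular, $\|Y_k\|_{L^4}\le C$, and $\|Y\|_\infty\le C\ell$ w.h.p.

*Proof.* The derivative of $R$ in a direction $\Delta\in\mathbb R^{n\times d}$ is
$$\partial_\Delta R=-R\Delta^\top GX-X^\top G\Delta R,\qquad\text{so}\qquad \|\partial_\Delta R\|_{\rm F}\le2\|G\|^{1/2}\|\Delta\|_{\rm F}. \tag{A.2}$$
The gradient of $\operatorname{Tr}G$ is $-2G^2X$, whose Frobenius norm is $O_\prec(1/d)$. By (F1) and (F2), the bound (A.1) holds with $\mathbb ER$ in place of $\bar R$, and $\operatorname{Tr}G-\tau\prec1/d$ with $\tau=\mathbb E\operatorname{Tr}G$.

Write $a^\top(I-R)w=\sum_i(Xa)_i(GXw)_i$. Integration by parts replaces $(Xa)_i$ by the derivative in the direction $e_i(\Sigma a)^\top$. For a test function $\phi(X)$ this gives
$$\mathbb E\big[a^\top(I-R)w\,\phi\big]=\mathbb E\big[(\operatorname{Tr}G\cdot a^\top\Sigma Rw-a^\top\Sigma Jw)\,\phi\big]+\mathbb E\big[\partial_{GXw(\Sigma a)^\top}\phi\big]. \tag{A.3}$$
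Taking $\phi=1$ yields $\mathbb ER=(I+\tau\Sigma)^{-1}+O_\prec(1/d)$. Since $\operatorname{Tr}R=N+n\lambda\operatorname{Tr}G$, the function
$$t\mapsto N+n\lambda t-\operatorname{Tr}(I+t\Sigma)^{-1}$$
is $O_\prec(1)$ at $t=\tau\le C$. It vanishes at $1/\kappa$, and its derivative is at least $cd$ on bounded intervals. Hence $\tau-1/\kappa\prec1/d$, which proves the first two estimates and (A.1).

Next, $\partial_\lambda R=nJ$. Differentiating the equation for $\kappa$ gives $\kappa'=n/(n-\mathrm{df}_2)$ and $\partial_\lambda\bar R=\kappa'B/\kappa$. The second derivatives satisfy $\|\partial^2_\lambda R\|\le2n^2\|(XX^\top)^{-1}\|^2\prec1$ and $\|\partial_\lambda^2\bar R\|\le C$. Comparing difference quotients of step $d^{-1/4}$ through (A.1) proves the estimate on $J$.

The bound on $\|Y\|_\infty$ is Markov's inequality with $q=\log d$. ∎

### A.2 Gaussian comparison

**Lemma A.2.** Let $\Phi\in C^2(\mathbb R^d)$ satisfy $\sum_k|\partial_k\Phi|+\sum_{k,l}|\partial_{kl}\Phi|\le L$ everywhere. Then
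$$|\mathbb E\Phi(Y)-\mathbb E\Phi(g)|\le CLd^{-1/5},\qquad \operatorname{Var}\Phi(Y)\le C\sup\|\nabla\Phi\|^2 .$$
Consequently, for deterministic $f\in\mathbb R^d$, non-empty $S\subset[d]$ and either sign,
$$\max_{k\in S}(f_k\pm Y_k)=\mathbb E\max_{k\in S}(f_k+g_k)+O_{\mathbb P}(1). \tag{A.4}$$

*Proof.* The variance bound follows from (A.2), (F1) and (F2).

Apply (A.3) with $a=\bar Re_k$, $w=e_k$ and $\phi=\psi(Y)$. Using $\bar R(I+\Sigma/\kappa)=I$ and (A.2), we get
$$\mathbb E[Y_k\psi(Y)]=\mathbb E[\epsilon_k\psi(Y)]+\sum_l\mathbb E[\Gamma_{kl}\,\partial_l\psi(Y)],$$
where
$$\epsilon_k=\frac{(\operatorname{Tr}G-\kappa^{-1})(\bar R\Sigma R)_{kk}-(\bar R\Sigma J)_{kk}}\sigma,\qquad \Gamma_{kl}=\frac2{\sigma^2}J_{kl}(\bar R\Sigma R)_{kl}.$$
Since $\bar R\Sigma\bar R=\kappa B$, Lemma A.1 gives $\max_k|\epsilon_k|\prec d^{-1/2}$ and $\max_{k,l}|\Gamma_{kl}-\mathcal C_{kl}|\prec d^{-1/4}$.

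Take $g$ independent of $X$ and set $Y^t=\sqrt t\,Y+\sqrt{1-t}\,g$. Then
$$\frac d{dt}\mathbb E\Phi(Y^t)=\frac1{2\sqrt t}\sum_k\mathbb E[\epsilon_k\partial_k\Phi(Y^t)]+\frac12\sum_{k,l}\mathbb E[(\Gamma_{kl}-\mathcal C_{kl})\partial_{kl}\Phi(Y^t)].$$
Integrating over $[0,1]$ proves the comparison.

For (A.4), take $\Phi(y)=(\log d)^{-1}\log\sum_{k\in S}d^{\,f_k\pm y_k}$. It is within $1$ of the maximum, has $\|\nabla\Phi\|\le1$, and admits $L=1+2\log d$. ∎

### A.3 Concentration of the kernel

A uniformly chosen orthonormal basis $W_0$ of $\ker Z$ is distributed as $N$ columns of a Haar matrix in $SO(d)$. The matrix
$$W=\Sigma^{-1/2}W_0(W_0^\top\Sigma^{-1}W_0)^{-1/2}$$
is an orthonormal basis of $\ker X$, and $P=WW^\top$. Since $cI\preceq\Sigma\preceq CI$, the map $W_0\mapsto W$ is $C$-Lipschitz in Frobenius norm. Hence (F3) applies to Lipschitz functions of $W$.

**Lemma A.3.** W.h.p., simultaneously for all non-empty $T\subset[d]$,
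$$\|(P-\bar P)_{TT}\|\le C\sqrt{\frac{|T|}d\log\frac{ed}{|T|}} .$$

*Proof.* For a fixed unit vector $a$, (F3) gives $\mathbb P(|a^\top(P-\mathbb EP)a|\ge t)\le2e^{-cdt^2}$. There are at most $(ed/j)^j$ sets of size $j$. On each, the operator norm is at most twice the maximum of the absolute quadratic form over a $\frac14$-net of $9^j$ points.

Take $t=C\sqrt{(j/d)\log(ed/j)}$ with $C$ large. The failure probability at size $j$ is then at most $2d^{-2}$. Sum over $j$ and use $\|\mathbb EP-\bar P\|\prec1/d$. ∎

### A.4 Proof of Lemma 1

The argument applies to any positive diagonal matrix $D=mI-\sigma V$, a fact we use in Appendix B. Set
$$E=mD^{-1}-I=\sigma VD^{-1},\qquad M=mR^{1/2}D^{-1}R^{1/2}=R+R^{1/2}ER^{1/2}.$$
The matrices $M$ and $m(I-\hat A)$ have the same eigenvalues, so (2.1) reads
$$\mathrm{eig}_j(M)=1+\sigma\xi_j/m. \tag{A.5}$$
We have $R^{1/2}W=W$, and hence $W^\top MW=I+W^\top EW$. Also $E\succeq\sigma V/m$. Cauchy interlacing now gives $\xi_j\ge\mathrm{eig}_j(H)$.

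By (F1), w.h.p. $R\preceq(1-c_0)I$ on $(\ker X)^\perp$ for a constant $c_0>0$. If $\sigma\|V\|\to0$, then w.h.p. $\|E\|\le c_0/4$ and $E=\sigma V/m+O(\sigma^2\|V\|^2)$. For $x\in\ker X$ and $y\perp\ker X$,
$$2|x^\top My|\le2\|E\|\|x\|\|y\|\le\frac{2\|E\|^2}{c_0}\|x\|^2+\frac{c_0}2\|y\|^2 .$$
Therefore
$$M\preceq\Big(I+W^\top EW+\tfrac2{c_0}\|E\|^2I\Big)\oplus\big(1-\tfrac{c_0}4\big)I .$$
The first block carries the top $N$ eigenvalues of the right side, which proves the eigenvalue estimate.

Let $U_0$ contain orthonormal eigenvectors for the top $N$ eigenvalues of $M$. The Davis–Kahan theorem, applied to $M$ and $R$, gives $\|U_0U_0^\top-P\|\le C\|E\|$. The columns of $U=R^{1/2}U_0$ are right eigenvectors of $\hat A$, and $U=PU_0+O(\|E\|)$. Multiplying the eigenvalue equation for $M$ by $P$ gives
$$PEU=\frac\sigma m\,PU_0\operatorname{diag}(\xi).$$
Since $\max_j|\xi_j|\le C\|V\|$, the stated bounds follow. Normalizing the columns multiplies them by $1+O(\|E\|)$, which preserves the bounds. ∎

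## B The Spectrum Inside the Atom

### B.1 General covariance: Proof of Theorem 1

For $f\in\mathbb R^d$, let
$$\mathcal G(f)=W\big(W^\top\operatorname{diag}(f)W-zI\big)^{-1}W^\top,\qquad \Phi(f,W)=\frac1N\operatorname{Tr}\mathcal G(f).$$

**Step 1: removing the profile.** Choose $\delta_d\to0$ such that only $o(d)$ indices have $|h_k|>\delta_d$. On these indices, replace $D_{kk}$ by $m-\sigma Y_k$. This changes $M$ by a matrix of rank $o(d)$, so the empirical distribution function of its top $N$ eigenvalues changes uniformly by $o(1)$. Lemma 1, applied to the modified diagonal, gives
$$\frac1N\sum_{j\le N}\frac1{\xi_j-z}=\Phi(Y,W)+o_{\mathbb P}(1).$$

**Step 2: separating $Y$ from $W$.** Let $\bar\Phi(f)=\mathbb E\Phi(f,W)$ for deterministic $f$. If $\|f\|_\infty\le\log d$, then $\Phi(f,\cdot)$ is $Cd^{-1/2}\log d$-Lipschitz. By (F3),
$$\mathbb P\big(|\Phi(f,W)-\bar\Phi(f)|>d^{-1/3}\big)\le C\exp(-cd^{4/3}/\log^2d).$$
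The cube $\|f\|_\infty\le\log d$ has a $d^{-1}$-net in the sup norm of size $e^{Cd\log d}$, and $\Phi$ is $C$-Lipschitz in $f$ for that norm. A union bound shows that $\Phi(\cdot,W)-\bar\Phi\to0$ in probability, uniformly on the cube. We may therefore substitute $f=Y$, whatever its dependence on $W$.

**Step 3: replacing $Y$ by $g$.** We have $\partial_k\Phi=-(\mathcal G^2)_{kk}/N$ and $\partial_{kl}\Phi=2\mathcal G_{kl}(\mathcal G^2)_{kl}/N$. Thus $|\partial_k\bar\Phi|\le C/d$, and $\sum_{k,l}|\partial_{kl}\bar\Phi|\le C$ by Cauchy–Schwarz. Lemma A.2 gives
$$\bar\Phi(Y)=\frac1N\mathbb E\operatorname{Tr}\mathcal G(g)+o_{\mathbb P}(1),$$
where $g$ is independent of $X$.

**Step 4: the self-consistent equation.** Write $\mathcal G=\mathcal G(g)$, $K=(\operatorname{diag}(g)-zI)^{-1}$ and $\tilde G=(XKX^\top)^{-1}$. The imaginary part of $XKX^\top$ is at least $XX^\top\operatorname{Im}z/\max_k|g_k-z|^2$, so $\tilde G\prec1/d$. Block inversion gives
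$$\mathcal G=K-KX^\top\tilde GXK .$$
Let $\mathbb E_X$ denote expectation given $g$, and set
$$\tilde\tau=\mathbb E_X\operatorname{Tr}\tilde G,\qquad \chi_d=\frac1n\mathbb E\operatorname{Tr}\Sigma\mathcal G .$$
The $X$-gradients of $\operatorname{Tr}\tilde G$ and of $\frac1n\operatorname{Tr}\Sigma\mathcal G$ have Frobenius norm $O_\prec(1/d)$. The $g$-gradient of the latter has norm $O(d^{-1/2})$. By (F2),
$$\operatorname{Tr}\tilde G-\tilde\tau\prec d^{-1},\qquad \tfrac1n\operatorname{Tr}\Sigma\mathcal G-\chi_d\prec d^{-1/2}.$$
Moreover, $|\chi_d|\le C$ and $\operatorname{Im}\chi_d\ge c$. The second bound follows from $\Sigma\succeq cI$, Jensen's inequality and $\mathbb E\|W^\top\operatorname{diag}(g)W\|_{\rm F}^2\le Cd$.

The integration by parts in (A.3), with $\tilde GXKw$ in place of $GXw$, gives
$$\mathbb E_X[X^\top\tilde GXK]=\mathbb E_X\big[(\operatorname{Tr}\tilde G)\Sigma\mathcal G-\Sigma KX^\top\tilde G^2XK\big]=\tilde\tau\,\Sigma\,\mathbb E_X\mathcal G+O_\prec(1/d).$$
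The left side has trace $n$, so $\tilde\tau=1/\chi_d+O_\prec(d^{-1/2})$. The left side also equals $I-K^{-1}\mathbb E_X\mathcal G$. Since $\operatorname{Im}(K^{-1}+\Sigma/\chi_d)\preceq-(\operatorname{Im}z)I$, we can invert to obtain
$$\mathbb E_X\mathcal G=(K^{-1}+\Sigma/\chi_d)^{-1}+O_\prec(d^{-1/2}). \tag{B.1}$$
Writing $\Psi_d(\chi)$ for the right side of (3.1), we conclude that $\chi_d=\Psi_d(\chi_d)+o(1)$.

**Step 5: stability.** The maps $\Psi_d:\mathbb C^+\to\mathbb C^+$ are holomorphic and uniformly bounded. By the Schwarz lemma, each has at most one fixed point.

By Montel's theorem, every subsequence has a further subsequence along which $\Psi_d\to\Psi$ locally uniformly and $\chi_d\to\chi_\infty\in\mathbb C^+$. Then $\Psi(\chi_\infty)=\chi_\infty$, and $\Psi$ is not the identity because it is bounded. Hurwitz's theorem provides fixed points of $\Psi_d$ converging to $\chi_\infty$. Thus $\chi$ exists for large $d$ and $\chi-\chi_d\to0$. Taking the expected trace in (B.1) finishes the proof. ∎

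### B.2 Spiked covariance: Proof of Corollary 1

By (4.1), $\sum_k|h_k|\le C\sqrt d$, so Theorem 1 applies. Here $B=b_0I+b_1vv^\top$ with $b_0\asymp1$ and $|b_1|\le C$, which gives $\|\mathcal C-I\|_{\rm F}\le C$. Under the coupling $g=\mathcal C^{1/2}\zeta$,
$$\mathbb E\|g-\zeta\|^2=\|\mathcal C^{1/2}-I\|_{\rm F}^2\le C. \tag{B.2}$$
Replacing $g$ by $\zeta$ and $\Sigma$ by $I$ therefore changes the normalized traces by $o(1)$. In the limit, (3.1) becomes $\chi=\mathfrak m(\omega)/\alpha$ with $\omega=z-1/\chi$. Its solution is unique, as in Step 5.

For $t\ge1$, the Stieltjes transform of $\mathcal N(0,1)^{\boxplus t}$ at $z'$ is $\mathfrak m(\omega)$, where $\omega=z'/t-(1-1/t)/\mathfrak m(\omega)$ (Belinschi and Bercovici, 2004). Taking $t=1/p$ and $z'=z/p$ identifies the limit. ∎

### B.3 Outliers: Proof of Proposition 1

W.h.p. $\|Y\|_\infty\le C\ell$, and hence $D\succeq cI$. Since $R\preceq I$, we have $\mathrm{eig}_j(M)\le\mathrm{eig}_j(mD^{-1})=1+\mathrm{eig}_j(\sigma VD^{-1})$. The upper bound follows from (A.5).

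For the lower bound, let $S$ index the $j$ largest entries of $h$, and let $\Pi_S$ be the corresponding coordinate projection. Then $V\succeq h^+_{(j)}\Pi_S-C\ell I$. The non-zero eigenvalues of $P\Pi_SP$ are those of $P_{SS}$. Since $\bar P\succeq cI$, Lemma A.3 bounds these below by a constant when $j/d$ is small enough. The first assertion of Lemma 1 completes the proof. ∎

## C The Spiked Covariance Model

We first collect three consequences of Appendix A. Let $\gamma=\alpha\theta/(1+\alpha\theta)$. At $\lambda=0$ we have $\kappa=p/\alpha+O(1/d)$. Together with (4.1), this gives
$$\bar P=p(I-\gamma vv^\top)+O(1/d),\qquad \min_kh_k\ge-Cd^{-1/2},\qquad \sum_k|h_k|\le C\theta\sqrt d . \tag{C.1}$$

Second, by (B.2) we may replace $g$ by $\zeta$ in (A.4). In particular, for a deterministic non-empty set $S'$,
$$\max_{k\in S'}\pm Y_k=\sqrt{2\log|S'|}+O_{\mathbb P}(1). \tag{C.2}$$

Third, let $T=\{k:|V_k|>\sqrt\ell\}$, enlarged to contain $S$ when $v$ is flat. By (C.1) and $\mathbb EY_k^2\le C$, we have $|T|=o_{\mathbb P}(d)$. Lemma A.3 is uniform over sets, so it applies to this random set. A unit vector $y\in\ker X$ satisfies $\|y_T\|^2\le\|P_{TT}\|$. Hence, uniformly over such $y$,
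$$\|(P-\bar P)_{TT}\|=o_{\mathbb P}(1),\qquad \|y_T\|^2\le p+o_{\mathbb P}(1),\qquad \Big|y^\top Hy-\sum_{k\in T}V_ky_k^2\Big|\le\sqrt\ell . \tag{C.3}$$

### C.1 Detection: Proof of Theorem 2

The case $\eta\to\infty$ follows from Proposition 1. Let $\eta=O(1)$. Then $\|V\|\le C\ell$ w.h.p., and Lemma 1 gives $\xi_1=\mathrm{eig}_1(H)+o_{\mathbb P}(1)$.

Let $k_\star$ maximize $V_k$. By (C.1) and (C.2), $V_{k_\star}\ge\ell-O_{\mathbb P}(1)$, so $k_\star\in T$ w.h.p. From (C.3),
$$\mathrm{eig}_1(H)\le pV_{k_\star}+o_{\mathbb P}(\ell).$$
For the reverse inequality, take $y=Pe_{k_\star}$. Since $\eta=O(1)$, (4.1) gives $\theta\|v\|_\infty\to0$. By (C.1) and (C.3), $y_T=pe_{k_\star}+o_{\mathbb P}(1)$ and $\|y\|^2=p+o_{\mathbb P}(1)$. The Rayleigh quotient of $y$ is therefore $pV_{k_\star}+o_{\mathbb P}(\ell)$. Applying (A.4) with $f=h$ proves the formula for $\xi_1$.

For flat $v$, (C.2) gives
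$$\max_{k\in S}V_k=(\eta_0+\sqrt\beta)\ell+o_{\mathbb P}(\ell),\qquad \max_{k\notin S}V_k=\ell+o_{\mathbb P}(\ell),$$
which yields the limit of $\xi_1/(p\ell)$.

By Lemma 1, $y=Pu_1/\|Pu_1\|$ satisfies $y=u_1+o_{\mathbb P}(1)$ and $y^\top Hy=\xi_1+o_{\mathbb P}(1)$. Hence (C.3) implies
$$p\max(1,\eta_0+\sqrt\beta)\le(\eta_0+\sqrt\beta)\|y_S\|^2+\|y_{T\setminus S}\|^2+o_{\mathbb P}(1).$$
The two masses sum to at most $p+o_{\mathbb P}(1)$. If their coefficients differ, the mass with the larger coefficient must tend to $p$, and the other to zero. ∎

### C.2 Subspace recovery: Proof of Theorem 3

We have $\sigma\|h\|_\infty\le C\theta$, and $\|V\|\le(\eta+C)\ell$ w.h.p. The assumptions therefore give
$$\sigma\|V\|=o_{\mathbb P}(1),\qquad \theta\|V\|+\sigma\|V\|^2=o_{\mathbb P}(\ell).$$
We compare the two measures
$$\nu=\sum_{j\le N}\langle u_j,v\rangle^2\,\delta_{\xi_j/(p\ell)},\qquad \bar\nu=p\sum_kv_k^2\,\delta_{h_k/\ell}.$$

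Fix $z\in\mathbb C^+$ and define the deterministic vector $w$ by $w_k=v_k/(h_k/\ell-z)$. Then $\|w\|\le C$ and
$$VPw-p\operatorname{diag}(h)w=p\operatorname{diag}(Y)w+V(\bar P-pI)w+V(P-\bar P)w .$$
The first term is $O_{\mathbb P}(1)$, because $\mathbb EY_k^2\le C$. The second is $o_{\mathbb P}(\ell)$ by (C.1). For the third, Cauchy–Schwarz and (A.1) give
$$\mathbb E\|V(P-\bar P)w\|^2\le\frac Cd\sum_k(1+h_k^2)\le C .$$
Multiplying by $P/(p\ell)$, we obtain $\big(H/(p\ell)-z\big)Pw=Pv+o_{\mathbb P}(1)$. Together with Lemma 1, this yields
$$\int\frac{d\nu(t)}{t-z}=v^\top\Big(\frac H{p\ell}-z\Big)^{-1}Pv+o_{\mathbb P}(1)=v^\top Pw+o_{\mathbb P}(1)=\int\frac{d\bar\nu(t)}{t-z}+o_{\mathbb P}(1).$$

The functions $(t-z)^{-1}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. Both measures have total mass $p+o_{\mathbb P}(1)$, by Lemma 1, (A.1) and (C.1). Hence $\int f\,d\nu-\int f\,d\bar\nu\to0$ in probability for every continuous, compactly supported $f$.

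W.h.p. both measures are supported in $[-C,\infty)$, since $\xi_N\ge\min_kV_k$. Sandwiching the indicator of $[-C,x]$ between continuous functions, and passing to complements, proves the two inequalities.

To count the terms, consider the vectors in $\ker X$ that vanish wherever $h_k>(x-1)\ell/2$. By (C.1), this subspace has codimension at most $C\theta\sqrt d/\ell$. On it, (C.2) and (C.3) bound the Rayleigh quotient of $H$ by $p\ell(1+x)/2+o_{\mathbb P}(\ell)$. Since $(1+x)/2<x$, the min–max principle and Lemma 1 give the count. ∎

### C.3 One eigenvector: Proof of Theorem 4

Let $\bar h=\eta\ell$ be the common value of $h$ on $S$. Put $\Delta=\theta\bar h$ and $\xi_\star=p(1-\gamma)\bar h$.

Condition (4.2) gives $\Delta\ge c\ell$, while (4.1) gives $\bar h\le C\theta\sqrt d/s$. Therefore $\theta^2\ge cs\ell/\sqrt d$, and so $\sqrt{s\log d/d}=o(\theta)$. By Lemma A.3, w.h.p.
$$P_{SS}=p(I-\gamma v_Sv_S^\top)+o(\theta). \tag{C.4}$$
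Also $\|V\|\le C\bar h$ w.h.p. Since $s\to\infty$, the errors in Lemma 1 are
$$\sigma\|V\|=O(\theta/s)=o(1),\qquad \sigma\|V\|^2=O(\Delta/s)=o(\Delta).$$

**Step 1: $s-1$ eigenvalues lie above $\xi_\star$.** Let $a$ be a unit vector supported on $S$ and orthogonal to $v$, and put $y=Pa$. By (C.4), $y_S=pa+o(\theta)$ and $\|y\|^2=p+o(\theta)$. Since $\bar Pa=pa+O(1/d)$, (C.3) gives $\|y_{T\setminus S}\|=o_{\mathbb P}(1)$. These estimates are uniform in $a$.

Off $S$ we have $|V_k|\le C\ell$. On $S$, (C.2) gives $V_k\ge\bar h-\sqrt\beta\,\ell-o_{\mathbb P}(\ell)$. The vectors $y$ span a space of dimension $s-1$, so by (C.3),
$$\mathrm{eig}_{s-1}(H)\ge p(\bar h-\sqrt\beta\,\ell)-o_{\mathbb P}(\Delta).$$
By the second condition in (4.2), this is at least $\xi_\star+c\Delta$ w.h.p.

**Step 2: all but $s$ eigenvalues lie below $\xi_\star$.** The subspace $\{y\in\ker X:y_S=0\}$ has codimension at most $s$. Applying (C.2) and (C.3) on it gives
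$$\mathrm{eig}_{s+1}(H)\le p\ell+o_{\mathbb P}(\ell).$$
By the first condition in (4.2), and because $\theta$ is bounded, this is at most $\xi_\star-c\Delta$ w.h.p.

**Step 3: $Pv$ is an approximate eigenvector.** We have $V=\bar h\Pi_S+\operatorname{diag}(Y)+O(d^{-1/2})$, and (C.4) gives $\Pi_SPv=p(1-\gamma)v+o(\theta)$. By (A.1),
$$\mathbb E\|\operatorname{diag}(Y)Pv\|^2\le C\sum_k\Big((\bar Pv)_k^2+\frac1d\Big)\le C .$$
It follows that $\|(H-\xi_\star)Pv\|=o_{\mathbb P}(\Delta)$. Moreover, $\|Pv\|^2=p(1-\gamma)+o_{\mathbb P}(1)$ is bounded below.

**Step 4: conclusion.** By Step 3, $H$ has an eigenvalue within $o_{\mathbb P}(\Delta)$ of $\xi_\star$. By Steps 1 and 2, it is the $s$-th, and all others are at distance at least $c\Delta$. Lemma 1 transfers both statements to the $\xi_j$.

Lemma 1 also gives $\|(H-\xi_\star)Pu_s\|=o_{\mathbb P}(\Delta)$ and $Pu_s=u_s+o_{\mathbb P}(1)$. The gap forces both $Pu_s$ and $Pv$ to align with the same eigenvector of $H$. Thus $u_s=\pm Pv/\|Pv\|+o_{\mathbb P}(1)$, and
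$$\langle u_s,v\rangle^2=\|Pv\|^2+o_{\mathbb P}(1)=\frac{1-\alpha}{1+\alpha\theta}+o_{\mathbb P}(1).\qquad∎$$

## D The AR(1) Model: Proof of Proposition 2

Let $L=I-\bar R=(I+\kappa\Sigma^{-1})^{-1}$ and $b=\kappa\rho/(1-\rho^2)$. The matrix $L^{-1}$ is tridiagonal, with off-diagonal entries $-b$. Its diagonal entries are $b(r+r^{-1})$, except at the two corners, where they are $b(r+r^{-1}-\rho)$.

Define the Toeplitz matrix $L_0$ by
$$(L_0)_{kl}=\frac{r^{|k-l|+1}}{b(1-r^2)} .$$
Its inverse agrees with $L^{-1}$ except at the two corners, where its entries are $b/r$. Hence $L^{-1}=L_0^{-1}-F$, with $F=b(\rho-r)(e_1e_1^\top+e_de_d^\top)\succeq0$. The resolvent identity gives
$$L-L_0=L_0FL_0+L_0FLFL_0 .$$
Since $0\preceq FLF\preceq CF$, we obtain
$$\delta_k:=(L-L_0)_{kk}\asymp r^{2k}+r^{2(d+1-k)} .$$

The diagonal of $L_0$ is constant, so $\sigma h_k=\delta_k-\frac1d\sum_l\delta_l=\delta_k+O(1/d)$. Thus $\sum_k|h_k|\le C\sqrt d$ and $\min_kh_k\ge-Cd^{-1/2}$, and both Theorem 1 and Proposition 1 apply.

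The $j$-th largest $\delta_k$ is of order $r^j$. By Proposition 1 and (2.1), w.h.p. for all $j\le cd$,
$$c\,r^j-C\sqrt{\log d/d}\ \le\ \mu_\star-\mu_j\ \le\ C\,r^j+C\sqrt{\log d/d}.$$
In the stated range $r^j\ge d^{-(1-\varepsilon)/2}$, so the error terms are negligible. ∎
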